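\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\sig}{\sigma}
\newcommand{\lam}{\lambda}
\newcommand{\del}{\delta}
\newcommand{\om}{\omega}
\newcommand{\ve}{\varepsilon}
\newcommand{\les}{\hat{\lambda}_n}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\title[Stable OU process with unknown input]{Minimax rates for the mean reversion of a skewed stable Ornstein-Uhlenbeck process with unknown deterministic input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

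\begin{abstract}
An Ornstein-Uhlenbeck process, driven by a stable L\'evy process with index $\al\in(1,2)$ and skewness in $(-1,1)$, is observed at $n$ equidistant times in a fixed interval. Its mean-reversion parameter is known to be estimable with error of order $1/r_n$, where $r_n\asymp n^{1/\al-1/2}$. We determine what remains of this result when the constant term of the drift is replaced by an unknown deterministic function of time, the input. No finite degree of smoothness preserves the rate, but uniform consistency requires no smoothness at all. The minimax rate in probability is $(\log n)^{-3/2}$ over a ball of $L^\infty$, $(\log n)^{-1}$ over a ball of $L^p$ with $1<p<\infty$, and $r_n^{-2s/(2s+1)}$ over a H\"older ball of order $s>0$. For uniformly bounded inputs with any prescribed concave modulus of continuity, we express the minimax rate by an explicit integral. The lower bounds hold even if the noise parameters are known, and the estimators attaining them do not use these parameters.
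\end{abstract}

\maketitle

\section{Introduction}

We study estimation of the mean-reversion parameter $\lam$ in the model
\begin{equation}\label{sde}
dY_t=(\mu(t)-\lam Y_t)\,dt+\sig\,dJ_t,\qquad Y_0=y_0\in\R,
\end{equation}
where $J$ is a stable L\'evy process with index $\al\in(1,2)$ and skewness $\be\in(-1,1)$, and the \emph{input} $\mu$ is an unknown deterministic function. The horizon $T$ is fixed, and $Y$ is observed at the times $t_j=jh$, $0\le j\le n$, with $h=T/n$. For constant $\mu$, Kawamo and Masuda \cite{KM} proved local asymptotic mixed normality and showed that the efficient estimation error for $\lam$ is of order $1/r_n$, where
\[
r_n:=\sqrt n\,h^{1-1/\al}.
\]
They also pointed out that their moment estimators of $(\al,\sig,\be)$ apply when the drift is an unspecified nuisance \cite[Section 4]{KM}. We ask how far the result for $\lam$ can be extended in that direction. At first sight it cannot be extended at all, since a path produced by $(\lam,\mu)$ is also produced by $(\lam+\del,\mu+\del Y)$. The answer has two parts.
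\begin{itemize}
\item We prove minimax lower bounds. They are of order $r_n^{-2s/(2s+1)}$ over H\"older balls, $(\log n)^{-1}$ over balls of $L^p$ with $1<p<\infty$, and $(\log n)^{-3/2}$ over balls of $L^\infty$. For uniformly bounded inputs with a concave modulus of continuity $\om$, the bound is
\[
\bigg(\int_{w_n}^T\frac{\log^2(et/w_n)}{\om(t)^2}\,\frac{dt}{t}\bigg)^{-1/2},
\qquad\text{where } w_n\,\om(w_n)^2=r_n^{-2}.
\]
\item We construct estimators that attain all these bounds up to constants. In particular, $\lam$ can be recovered from one path on a fixed interval when the input is an arbitrary bounded measurable function.
\end{itemize}
Recovery is possible because a jump of $Y$ of size $\zeta$ changes the drift by $-\lam\zeta$ at a uniformly distributed time, which a deterministic input cannot anticipate. The input can still hide such a step by oscillating on all scales. The rates measure how well it can do so.

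Likelihood theory for stable models on a fixed interval was developed in \cite{BM,CG,Mas,KM}; see \cite{KuM} for recent results on least absolute deviations. These works use finite-dimensional drifts. The closest model to ours is that of Masuda \cite{Mas}, in which the noise is symmetric and $\mu$ is a linear combination of finitely many observed functions. There the rate $r_n$ is retained. Unknown inputs arise, for instance, as the time-dependent level in the interest-rate model of Hull and White \cite{HW}, or as unrecorded stimuli in the neural signals that motivated \cite{KM}. A related question is studied for spatial regression in \cite{BW,DS}, mainly for Gaussian fields, where consistent estimability of a slope is decided by the relative smoothness of covariate and confounder. For smooth inputs, our estimator is a version of the classical comparison of the two sides of a discontinuity \cite{Mul}.

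For rough inputs we borrow ideas from differential privacy. Our least favorable priors are spline analogues of the binary tree mechanism for releasing partial sums \cite{DNPR,CSS}. Bairaktari, Dahl and Larsen \cite{BDL} recently proved that the maximal error of order $\log^{3/2}n$ of the Gaussian version of this mechanism is optimal; see also Harrison and Leeman \cite{HL}. The exponent $3/2$ has the same origin here. We take two devices from \cite{BDL}: telescoping the maxima over subtrees, and comparing two non-adjacent quarters of a node. We turn them into an estimating equation that is rate-optimal for each concave modulus and tolerates stable noise. Our lower bound must in addition deal with feedback, since the function to be hidden is the observed path, which itself depends on the input. To our knowledge, none of the rates above was previously known for \eqref{sde}.

Section \ref{sec:pre} collects basic facts and defines the classes of inputs. Section \ref{sec:main} describes the estimators and states the main result, Theorem \ref{thm}. The proof is in Appendix \ref{sec:proof}.

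\section{Preliminaries}\label{sec:pre}

\subsection{Stable noise and order symbols}

Let $\theta=(\lam,\al,\sig,\be)$ range over a compact set
\[
\Theta\subset\R\times(1,2)\times(0,\infty)\times(-1,1),
\]
and let $\Lambda$ be a compact interval containing all its $\lam$-coordinates. The input ranges over a class $\mcm$ specified below. We write $P_{\theta,\mu}$, or simply $P$, for the underlying probability. Constants in $\lesssim$ and $\asymp$ may depend on $T,y_0,\Theta,\Lambda$ and $\mcm$, and these relations are meant for large $n$. We write $X_n=O_{u,p}(\psi_n)$ if
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta,\ \mu\in\mcm}P_{\theta,\mu}\big[|X_n|>A\psi_n\big]=0.
\]
Note that $\log r_n\asymp\log n$ and $r_n^2h\to0$ uniformly on $\Theta$.

We use the parametrization of \cite{KM}. Thus, with $t_\al=\tan(\al\pi/2)$, the process $Z_t:=J_t+\be t_\al t$ is strictly stable:
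\[
E[e^{iuZ_t}]=\exp\{-t|u|^\al(1-i\be t_\al\sgn u)\}.
\]
We need the standard bounds
\begin{equation}\label{tail}
P[|Z_1|>x]\asymp x^{-\al}\quad(x\ge1),\qquad E\Big[\sup_{u\le t}|Z_u|\Big]\lesssim t^{1/\al}.
\end{equation}
The density $\phi$ of $Z_1$ is positive and smooth, and $\int(1+x^2)\phi'(x)^2\phi(x)^{-1}dx<\infty$; see \cite{DuM} and \cite[Section 2.1]{KM}. Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance. Integrating the $L^2$-derivative of the root density, first in the location and then in the scale, gives
\begin{equation}\label{locscale}
H\big(\mathcal L(a+bZ_1),\mathcal L(a'+b'Z_1)\big)\le C_{\al,\be}\Big(\frac{|a-a'|}{b}+\Big|\log\frac{b'}{b}\Big|\Big),\qquad b,b'>0.
\end{equation}

\subsection{Exact residuals}

Solving \eqref{sde} over one sampling interval yields
\begin{equation}\label{ar}
h^{-1}\big(Y_{t_j}-e^{-\lam h}Y_{t_{j-1}}\big)=m(t_j)+\kappa z_j,
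\end{equation}
where
\begin{align*}
m(t)&:=\frac1h\int_0^he^{-\lam u}\{\mu(t-u)-\sig\be t_\al\}\,du,\\
\kappa=\kappa(\lam)&:=\frac{\sig}{h}\Big(\int_0^he^{-\lam\al u}du\Big)^{1/\al}.
\end{align*}
The $z_j$ are independent copies of $Z_1$, and $z_j$ is determined by the increments of $Z$ on $[t_{j-1},t_j]$. For any $b\ge1$,
\begin{equation}\label{kappa}
\kappa^2/b\asymp r_n^{-2}(bh)^{-1}.
\end{equation}

\subsection{Classes of inputs}\label{sec:classes}

A \emph{modulus} is a concave nondecreasing function $\om:(0,\infty)\to(0,\infty)$. We do not require $\om(0+)=0$. Concavity gives $\om(Ct)\le C\om(t)$ for $C\ge1$. Fix $M>0$. We consider three classes $\mcm$ of measurable functions on $[0,T]$, each with a sequence $\psi_n=\psi_n(\mcm,\al)$.
\begin{enumerate}[label=(\Alph*)]
\item For a modulus $\om$, the functions with $|\mu(t)|\le M$ and $|\mu(t)-\mu(u)|\le\om(|t-u|)$ for all $t\ne u$. With $w_n$ the unique solution of $w_n\om(w_n)^2=r_n^{-2}$, put
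\begin{equation}\label{psi}
\psi_n:=\bigg(\int_{w_n}^T\frac{\log^2(et/w_n)}{\om(t)^2}\,\frac{dt}{t}\bigg)^{-1/2}.
\end{equation}
\item For $1<p<\infty$, the functions with $\|\mu\|_{L^p[0,T]}\le M$. Put $\psi_n:=(\log n)^{-1}$.
\item For $s>1$ and $q:=\lceil s\rceil-1$, the functions of class $C^q$ whose derivatives of orders $0,\dots,q$ are bounded by $M$ and satisfy $|\mu^{(q)}(t)-\mu^{(q)}(u)|\le M|t-u|^{s-q}$. Put $\psi_n:=r_n^{-2s/(2s+1)}$.
\end{enumerate}
The choice $\om\equiv2M$ in (A) gives all measurable functions bounded by $M$. Since $t\lesssim\om(t)\lesssim1$ on $(0,T]$, we have
\begin{equation}\label{wn}
r_n^{-2}\lesssim w_n\lesssim r_n^{-2/3},\qquad w_n/h\to\infty,\qquad\log(T/w_n)\asymp\log n.
\end{equation}
In particular $\psi_n\to0$ in every case. The following discrete form of \eqref{psi} will be used.

\begin{lem}\label{lem:sum}
In case (A), fix $B>1$ and an integer $k_0\ge0$. If $w\asymp w_n$ and $K\asymp\log n$, then
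\[
\sum_{k=k_0}^K\frac{(k+1)^2}{\om(B^kw)^2}\asymp\psi_n^{-2}.
\]
\end{lem}

\begin{proof}
Let $F(v)=\int_0^v(1+u)^2\om(e^uw_n)^{-2}du$, so that $\psi_n^{-2}=F(\log(T/w_n))$. The integrand changes by a bounded factor when $u$ moves by a bounded amount, or when $w_n$ is replaced by $w$. Hence the sum is of order $F(K\log B)$. A change of variable and the monotonicity of $\om$ give $F(v)\le F(Cv)\le C^3F(v)$ for $C\ge1$. Now use \eqref{wn}.
\end{proof}

\section{Minimax rates}\label{sec:main}

\subsection{Construction of the estimators}\label{sec:est}

Let $N=\lfloor n/3\rfloor$, and call $[t_{3i-3},t_{3i}]$ the $i$th \emph{cell}, $1\le i\le N$. For a candidate value $\ell\in\Lambda$, put
\[
V_i(\ell):=h^{-1}\med\big\{Y_{t_j}-e^{-\ell h}Y_{t_{j-1}}:\ j=3i-2,\,3i-1,\,3i\big\}.
\]
Taking the median of three residuals makes the variance finite. The \emph{anchor} $i^*$ is the smallest index maximizing $|Y_{t_{3i}}-Y_{t_{3i-3}}|$, and we write
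\[
\zeta:=Y_{t_{3i^*}}-Y_{t_{3i^*-3}}.
\]
Given a working value $r>0$ for $r_n$, define $w$ by
\[
w\,\om(w)^2=r^{-2}\ \text{ in (A)},\qquad w=r^{-1}\ \text{ in (B)},\qquad w=r^{-2/(2s+1)}\ \text{ in (C)},
\]
and let $b=\lceil w/h\rceil$. We now define an estimating function $G_n$.

\medskip
\noindent\textit{Cases (A) and (B).}
Let $K\ge2$ be the largest power of two with $16^K\le N/b$. Starting from the left, group the cells into as many consecutive blocks of $4^Kb$ cells as possible. These blocks are the \emph{nodes of height $K$}. Each node of height $k\ge1$ is split into four equal consecutive \emph{children} of height $k-1$, numbered $1,2,3,4$ from the left.

Let $Q_k$ be the node of height $k$ containing the anchor, and let $\xi_k\in\{1,2,3,4\}$ be the number of its child $Q_{k-1}$. For $2\le k\le K$, put
\[
D_k(\ell):=\Phi_k(\text{child 3 of }Q_k;\ell)-\Phi_k(\text{child 1 of }Q_k;\ell),
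\]
where the summary $\Phi_k$ and an accompanying scale $a_k$ are as follows.
\begin{itemize}
\item In case (A), let $g$ be the power of two with $g<k\le2g$. Average $V_i(\ell)$ over each node of height $g$ contained in $Q$, and let $\Phi_k(Q;\ell)$ be the \emph{largest} of these averages. Put $a_k=\om(16^kw)/k$.
\item In case (B), let $\Phi_k(Q;\ell)$ be the average of $V_i(\ell)$ over $Q$. Put $a_k=K^{-1/2}$.
\end{itemize}
If $\xi_k=2$, the anchor separates the two children being compared. If $\xi_k=4$, both lie to its left. The position of the anchor therefore assigns the heights at random to a treatment group and a control group. With $\chi(x):=\sgn(x)(\sqrt{1+|x|}-1)$, we contrast the two groups by
\begin{equation}\label{Gtree}
G_n(\ell):=\sum_{k=2}^K\frac{1_{\{\xi_k=2\}}-1_{\{\xi_k=4\}}}{a_k}\,\chi\Big(\frac{D_k(\ell)}{a_k}\Big).
\end{equation}

\medskip
\noindent\textit{Case (C).}
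A single scale suffices here, and we take a difference of order $q+1$ across the anchor:
\begin{equation}\label{Gdiff}
G_n(\ell):=\frac1b\sum_{u=1}^b\sum_{k=0}^{q+1}(-1)^k\binom{q+1}{k}V_{i^*+u-k(b+1)}(\ell).
\end{equation}

\medskip
In all cases, let $\les(r)$ be the smallest minimizer over $\Lambda$ of the continuous function $|G_n|$. If $G_n$ is undefined, because $K$ does not exist or the anchor is too close to an end of the sample, let $\les(r)=\min\Lambda$. Finally, let $\hat r_n$ be the largest number of the form $2^k$, $k\in\mathbb Z$, not exceeding $\sqrt n/\sum_{j\le n}|Y_{t_j}-Y_{t_{j-1}}|$, and put
\[
\les:=\les(\hat r_n).
\]
This estimator does not involve $(\al,\sig,\be)$ or the stable density. It uses $\om$ in case (A) and $s$ in case (C). In case (B) it depends on neither $p$ nor $M$.

\subsection{Main result}

\begin{thm}\label{thm}
Let $\Theta$ be a compact subset of $\R\times(1,2)\times(0,\infty)\times(-1,1)$, and let $(\mcm,\psi_n)$ be as in (A), (B) or (C) of Section \ref{sec:classes}. Then $\psi_n$ is the minimax rate for $\lam$ in \eqref{sde}, in the following sense.
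\begin{enumerate}
\item For every $\theta\in\Theta$ and $\ve>0$ there is $c>0$ such that, for all large $n$, every estimator $\tilde\lam_n$ based on $(Y_{t_j})_{j=0}^n$ satisfies
\[
\max_{\lam'\in\{\lam,\,\lam+2c\psi_n\}}\ \sup_{\mu\in\mcm}\ P_{(\lam',\al,\sig,\be),\mu}\big[|\tilde\lam_n-\lam'|\ge c\psi_n\big]\ge\frac12-\ve.
\]
\item The estimator of Section \ref{sec:est} satisfies $\les-\lam=O_{u,p}(\psi_n)$.
\end{enumerate}
\end{thm}

We add some comments before turning to the proof.

\begin{enumerate}[label=\arabic*.]
\item The substitution $t=e^uw_n$ in \eqref{psi} gives the following orders.
\[
\begin{array}{l|l}
\om(t)\text{ near }0&\psi_n\\ \hline
\text{constant}&(\log n)^{-3/2}\\
(\log(1/t))^{-\gamma},\ \gamma>0&(\log n)^{-3/2-\gamma}\\
\exp\{-(\log(1/t))^\gamma\},\ 0<\gamma<1&\om(w_n)(\log n)^{-3(1-\gamma)/2}\\
t^s,\ 0<s\le1&r_n^{-2s/(2s+1)}
\end{array}
\]
Balancing bias and noise on a single scale gives the error $\om(w_n)$. In each row, the optimal rate improves on this by the power $3/2$ of the number of dyadic scales between $w_n$ and $T$ on which $\om$ stays comparable to $\om(w_n)$.

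\item In all three cases $r_n\psi_n$ grows at least like a positive power of $n$. Thus the rate for $\lam$ in \cite[Theorem 3.1]{KM} extends to none of these classes, however small $M$ is and even if $(\al,\sig,\be)$ is known.

\item The rate is the same for all $p\in(1,\infty)$, and it improves by the factor $\sqrt{\log n}$ at $p=\infty$. In the estimator, this gain comes from using maxima in place of averages.

\item By conditioning, part (2) also covers random inputs with paths in $\mcm$ that are independent of $J$. It does not extend to bounded adapted inputs. Indeed, let $Y$ correspond to $\lam$ and $\mu\equiv0$. The solution for $\lam+\del$ and the input $(-M)\vee(\del Y_t)\wedge M$ coincides with $Y$ on the event $\{\sup_t|\del Y_t|\le M\}$. This event has positive probability for a small fixed $\del>0$, so no estimator is consistent under both specifications.

\item The theorem concerns rates only. We do not identify the optimal constants, and we do not treat $\al\le1$.
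\end{enumerate}

\appendix
\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{Outline}

The proof has four steps.
\begin{enumerate}[label=(\alph*)]
\item We draw $\mu$ from a multiscale spline prior. A change of $\lam$ by $\del$ is absorbed by shifting each spline coefficient by an amount that depends only on earlier observations. The cost of the shift is bounded through conditional Hellinger distances (Section \ref{sec:mix}).
\item We choose the amplitudes of the prior for each class, which proves part (1) (Section \ref{sec:amp}).
\item We show that, for bounds in probability, the anchor may be replaced by an independent uniform index (Section \ref{sec:anchor}).
\item We bound $G_n(\lam)$ from above and $|G_n(\ell)-G_n(\lam)|$ from below, which proves part (2) (Sections \ref{sec:tree} to \ref{sec:plug}).
\end{enumerate}

\subsection{Comparison of two mixtures}\label{sec:mix}

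The first lemma is a discrete form of a well-known bound in terms of the Hellinger process \cite[Section V.4]{JS}. We write $\TV(P,Q)=\sup_A|P[A]-Q[A]|$, so that $\TV\le H$.

\begin{lem}\label{lem:hel}
Let $P$ and $Q$ be laws of a finite sequence of real random variables, given by conditional densities $p_i$ and $q_i$ that are defined for every value of the past. Let $H_i=H(p_i,q_i)$, a function of the past. Then, for $0<x<1$,
\[
\TV(P,Q)\le2\sqrt x+P\Big[\sum_iH_i^2>x\Big].
\]
\end{lem}

\begin{proof}
Let $Q'$ have conditional densities $q_i'=q_i$ if $\sum_{l\le i}H_l^2\le x$, and $q_i'=p_i$ otherwise. The affinities $A_i=\int\sqrt{p_iq_i'}=1-H^2(p_i,q_i')/2$ satisfy $\prod_iA_i\ge1-x/2$ everywhere. The affinity of $P$ and $Q'$ is the expectation of $\prod_iA_i$ under the law with conditional densities $\sqrt{p_iq_i'}/A_i$. Hence $\TV(P,Q')\le H(P,Q')\le\sqrt x$. The densities of $Q$ and $Q'$ agree outside $F=\{\sum_iH_i^2>x\}$, so $\TV(Q,Q')\le Q'[F]\le P[F]+\sqrt x$.
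\end{proof}

\subsubsection{The prior}

Let $B$ be the cardinal B-spline of order $\nu\ge2$, that is, the $\nu$-fold convolution of $1_{[0,1]}$. It is nonnegative, vanishes outside $(0,\nu)$, and has a Lipschitz derivative of order $\nu-2$. Moreover \cite[Chapter 4]{Chui},
\begin{equation}\label{spline}
\sum_{i\in\mathbb Z}B(x-i)=1,\qquad B(x)=\sum_{l=0}^\nu\gamma_lB(2x-l),\qquad\gamma_l:=2^{1-\nu}\binom\nu l.
\end{equation}
The $\gamma_l$ with $l$ even sum to one, and so do those with $l$ odd.

Let $v_0\in[h,T]$ be an integer multiple of $h$, let $v_k=2^kv_0$, and let $L$ be the least integer with $v_L>T$. Put
\[
B_{k,i}(t)=B(t/v_k-i),\qquad I_k=\{i\in\mathbb Z:\ i>-\nu,\ iv_k<T\}.
\]
The functions $B_{k,i}$ with $i\notin I_k$ vanish on $[0,T]$. Given amplitudes $\rho_0,\dots,\rho_L>0$ and a real array $u=(u_{k,i})$, define
\[
\mu_u:=\sum_{k=0}^L\rho_k\sum_{i\in I_k}u_{k,i}B_{k,i}.
\]
Let the $U_{k,i}$ be independent of each other and of $J$, with density $f(x)=\cos^2(\pi x/2)1_{[-1,1]}(x)$. Since $\int((\sqrt f)')^2=\pi^2/4$,
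\begin{equation}\label{cos}
H^2\big(f,f(\cdot+d)\big)\le\pi^2d^2/4,\qquad d\in\R.
\end{equation}
Fix $\theta$. Let $\Pi_{\lam'}$ be the law of $(Y_{t_j})_{j\le n}$ when the parameter is $(\lam',\al,\sig,\be)$ and the input is the random function $\mu_U$.

\begin{lem}\label{lem:mix}
For every $\ve>0$ there is $c_0>0$, depending only on $\ve,\theta,T,y_0$ and $\nu$, with the following property. If $r_n\ge1$, $\sum_k\rho_k^2\le1$, $0<\del\le1$ and
\begin{equation}\label{cost}
\del^2\Big(\sum_{k=0}^L\rho_k^{-2}+r_n^2v_0\Big)\le c_0,
\end{equation}
then $\TV(\Pi_\lam,\Pi_{\lam+\del})\le\ve$.
\end{lem}

The proof takes up the rest of Section \ref{sec:mix}.

\subsubsection{A non-anticipating expansion of the data}

Let $y=(y(t_j))_{j\le n}$ be a data vector, extended by $y(t)=y_0$ for $t\le0$. Put $S_ky=\sum_{i\in I_k}y(iv_k)B_{k,i}$. By \eqref{spline}, for $k<L$ we have $S_ky-S_{k+1}y=\sum_{i\in I_k}d_{k,i}(y)B_{k,i}$ on $[0,T]$, where
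\[
d_{k,i}(y):=\sum_{l\equiv i\ (\mathrm{mod}\ 2)}\gamma_l\big\{y(iv_k)-y((i-l)v_k)\big\}.
\]
All indices in $I_L$ are nonpositive. Setting $d_{L,i}(y):=y_0$, we therefore obtain
\begin{equation}\label{expand}
S_0y=\sum_{k=0}^L\sum_{i\in I_k}d_{k,i}(y)B_{k,i}\qquad\text{on }[0,T].
\end{equation}
The coefficient $d_{k,i}(y)$ uses only observations up to time $iv_k$, and $B_{k,i}$ vanishes up to that time.

\subsubsection{Conditional distributions}

Arrange the coefficients and the observations in one list. First come the $U_{k,i}$ with $i\le0$, then $Y_{t_1}$, then the $U_{k,i}$ with $iv_k=t_1$, then $Y_{t_2}$, and so on. Each $U_{k,i}$ is independent of the terms before it. The restriction of $\mu_U$ to $[0,t_j]$ is determined by the terms before $Y_{t_j}$.

Let $P$ be the law of this list under $\lam$. Let $Q$ be the law under $\lam+\del$ of the list in which each $U_{k,i}$ is replaced by
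\[
U'_{k,i}:=U_{k,i}-\del\,d_{k,i}(Y)/\rho_k.
\]
The observations have marginal laws $\Pi_\lam$ under $P$ and $\Pi_{\lam+\del}$ under $Q$, so it suffices to bound $\TV(P,Q)$. Each initial segment of the modified list generates the same $\sig$-field as the corresponding original segment. By \eqref{expand}, $\mu_U=\mu_{U'}+\del S_0Y$.

Denote a generic value of the list by $(u,y)$. The coordinate $u_{k,i}$ has conditional density $f$ under $P$, and $f(\cdot+\del d_{k,i}(y)/\rho_k)$ under $Q$. For the coordinate $y(t_j)$, define on $(t_{j-1},t_j]$
\[
\Gamma(t)=\mu_u(t)-\sig\be t_\al-\lam y(t_{j-1}),\qquad\Xi(t)=S_0y(t)-y(t_{j-1}).
\]
By \eqref{ar}, the conditional law of $y(t_j)-y(t_{j-1})$ is that of
\begin{align*}
&\int_{t_{j-1}}^{t_j}e^{-\lam(t_j-t)}\Gamma(t)\,dt+h\kappa(\lam)Z_1&&\text{under }P,\\
&\int_{t_{j-1}}^{t_j}e^{-(\lam+\del)(t_j-t)}\{\Gamma(t)+\del\,\Xi(t)\}\,dt+h\kappa(\lam+\del)Z_1&&\text{under }Q.
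\end{align*}
These formulas make sense for every value of the past. The squared difference of the two locations is at most $C\del^2h\int_{t_{j-1}}^{t_j}(h^2\Gamma^2+\Xi^2)\,dt$. Also $|\log(\kappa(\lam+\del)/\kappa(\lam))|\le C\del h$ and $h/(h\kappa)^2\le Cr_n^2$. By \eqref{locscale} and \eqref{cos}, the sum $\mathcal H$ of all squared conditional Hellinger distances satisfies
\begin{equation}\label{Hsum}
\mathcal H\le C\del^2\bigg\{\sum_{k=0}^L\rho_k^{-2}\sum_{i\in I_k}d_{k,i}(y)^2+h+r_n^2\int_0^T(h^2\Gamma^2+\Xi^2)\,dt\bigg\}.
\end{equation}

\subsubsection{Localization}

We work under $\lam$. Let $Y^R$ solve \eqref{sde} with input $\mu_U$ after the jumps of $J$ of modulus greater than $R$ have been removed. Then $Y^R=Y$ on $[0,T]$ outside an event of probability at most $CR^{-\al}$. Since $E[\mu_U(t)^2]\le\sum_k\rho_k^2\le1$, Gronwall's inequality gives
\[
E[(Y_t^R)^2]\le C_R,\qquad E[(Y^R_t-Y^R_{t'})^2]\le C_R|t-t'|,\qquad t,t'\le T.
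\]
As $|I_k|\le T/v_k+\nu$, it follows that $\sum_{i\in I_k}E[d_{k,i}(Y^R)^2]\le C_R$ for every $k\le L$, after enlarging $C_R$. The value $S_0y(t)$ is a convex combination of values of $y$ at times within $\nu v_0$ of $t$. Thus, for $(u,y)=(U,Y^R)$, we also have $E[\Xi(t)^2]\le C_Rv_0$ and $E[\Gamma(t)^2]\le C_R$. Recall that $h\le v_0$ and $r_n\ge1$. By \eqref{cost}, \eqref{Hsum}, Markov's inequality and Lemma \ref{lem:hel},
\[
\TV(P,Q)\le2\sqrt x+CR^{-\al}+C_Rc_0/x.
\]
Choosing $x$, then $R$, then $c_0$ proves Lemma \ref{lem:mix}.\qed

\subsection{Choice of amplitudes}\label{sec:amp}

Fix $\ve>0$. In each case we will find $\nu$, $v_0$ and $(\rho_k)$ such that, for large $n$,
\begin{equation}\label{goal}
\sum_k\rho_k^2\le1,\qquad P[\mu_U\notin\mcm]\le\frac\ve2,\qquad\sum_k\rho_k^{-2}+r_n^2v_0\le C_\ve\psi_n^{-2}.
\end{equation}
This implies part (1). Indeed, Lemma \ref{lem:mix} then applies to $\del=2c\psi_n$ for small $c$. The events $\{|\tilde\lam_n-\lam|<\del/2\}$ and $\{|\tilde\lam_n-\lam-\del|<\del/2\}$ are disjoint, so $\Pi_{\lam'}[|\tilde\lam_n-\lam'|\ge\del/2]\ge(1-\ve)/2$ for one of $\lam'=\lam,\lam+\del$. The left side exceeds the corresponding supremum over $\mu\in\mcm$ by at most $\ve/2$.

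Below, $c_1>0$ is a sufficiently small constant, and $F_k=\sum_{i\in I_k}U_{k,i}B_{k,i}$. Note that $|F_k|\le1$ and $v_L\le2T$.

\subsubsection{Case (A)}

Take $\nu=2$ and $v_0=h\lceil w_n/h\rceil\asymp w_n$, so that $L\asymp\log n$. Write $\om_j=\om(v_j)$, and put $\rho_k=c_1A_k^{-1/2}$ with
\[
A_k:=\sum_{\substack{0\le j\le L\\ 2j+1\ge k}}\frac{j+1}{\om_j^2}+\sum_{j=0}^k\frac{2^{j-k}}{\om_j^2}.
\]
Exchanging the order of summation and using Lemma \ref{lem:sum}, we get
\[
\sum_{k=0}^LA_k\le4\sum_{j=0}^L\frac{(j+1)^2}{\om_j^2}\asymp\psi_n^{-2},\qquad r_n^2v_0\asymp\om_0^{-2}\lesssim\psi_n^{-2}.
\]
Fix $j\le L$. If $k\le j$, the terms of the first sum in $A_k$ with indices from $\lfloor j/2\rfloor$ to $j$ give $A_k\ge(j+1)^2/(4\om_j^2)$. If $k>j$, the second sum gives $A_k\ge2^{j-k}\om_j^{-2}$. Therefore
\begin{equation}\label{budget}
\sum_{k\le j}\rho_k\le2c_1\om_j,\qquad\sum_{k>j}2^{j-k}\rho_k\le3c_1\om_j.
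\end{equation}
The function $F_k$ is Lipschitz on $[0,T]$ with constant $2/v_k$. Hence $|\mu_U(t)-\mu_U(t')|\le W(|t-t'|)$, where $W(x):=2\sum_k\rho_k\min(1,x/v_k)$. By \eqref{budget}, $W(v_j)\le10c_1\om_j$. For $v_{j-1}<x\le v_j$ this gives $W(x)\le20c_1\om(x)$. For $x\le v_0$, concavity of $\om$ gives $W(x)=(x/v_0)W(v_0)\le10c_1\om(x)$. Finally, $|\mu_U|\le\sum_k\rho_k\le2c_1\om(2T)$. For small $c_1$ we thus have $\mu_U\in\mcm$ surely, and \eqref{goal} holds.

\subsubsection{Case (B)}

Take $\nu=2$, $v_0=h$ and $\rho_k=c_1(L+1)^{-1/2}$. Then $\sum_k\rho_k^{-2}=c_1^{-2}(L+1)^2$ with $L\asymp\log n$, and $r_n^2h\to0$. The $U_{k,i}$ are symmetric and bounded by one, and $\sum_iB_{k,i}^2\le1$. Khintchine's inequality therefore gives $E|\mu_U(t)|^p\le C_pc_1^p$ for all $t$. Markov's inequality yields \eqref{goal} for small $c_1$.

\subsubsection{Case (C)}

Take $\nu=q+2$, $v_0=h\lceil r_n^{-2/(2s+1)}/h\rceil$ and $\rho_k=c_1v_0^s2^{ks/2}$. The H\"older norm of order $s$ of $F_k$ is at most $Cv_k^{-s}$. That of $\mu_U$ is thus at most $C\sum_k\rho_kv_k^{-s}=Cc_1\sum_k2^{-ks/2}$, and $\sum_k\rho_k\lesssim c_1$ as well. Moreover,
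\[
\sum_k\rho_k^{-2}\lesssim c_1^{-2}v_0^{-2s},\qquad v_0^{-2s}\asymp r_n^2v_0\asymp\psi_n^{-2}.
\]
So \eqref{goal} holds for small $c_1$, and part (1) is proved.

\subsection{The anchor}\label{sec:anchor}

We turn to part (2). Each class $\mcm$ is bounded in some $L^p$ with $1<p\le2$, and we fix such a $p$ from now on. By Gronwall's inequality and \eqref{tail}, $\sup_{t\le T}|Y_t|=O_{u,p}(1)$. H\"older's inequality then gives
\begin{equation}\label{drift}
\sup_{0\le u<t\le T}\frac{|Y_t-Y_u-\sig(Z_t-Z_u)|}{(t-u)^{1-1/p}}=O_{u,p}(1).
\end{equation}
Let $\iota$ be uniformly distributed on $\{1,\dots,N\}$ and independent of $Z$.

\begin{lem}\label{lem:anchor}
We have $1/\zeta=O_{u,p}(1)$. Moreover, suppose that for each $i$ the variable $X_{n,i}\in[0,\infty]$ is determined by the increments of $Z$ outside the $i$th cell. If $X_{n,\iota}=O_{u,p}(1)$, then $X_{n,i^*}=O_{u,p}(1)$.
\end{lem}

\begin{proof}
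Let $\Delta_i=Z_{t_{3i}}-Z_{t_{3i-3}}$ and fix $x>0$. By scaling and \eqref{tail}, for large $n$,
\[
P[|\Delta_i|>x]\le Cx^{-\al}/N,\qquad P\Big[\max_i|\Delta_i|\le2x\Big]\le\exp(-cx^{-\al}),
\]
where $c,C>0$ do not depend on $x$. By \eqref{drift}, the increment of $Y$ over the $i$th cell differs from $\sig\Delta_i$ by $O_{u,p}(h^{1-1/p})$, simultaneously for all $i$. Hence $|\Delta_{i^*}|>x$ and $|\zeta|>\sig x$ outside an event of probability at most $\exp(-cx^{-\al})+o(1)$, uniformly in $(\theta,\mu)$. By independence,
\[
P\big[X_{n,i^*}>A,\ |\Delta_{i^*}|>x\big]\le\sum_{i=1}^NP[X_{n,i}>A]\,P[|\Delta_i|>x]\le Cx^{-\al}P[X_{n,\iota}>A].
\]
Let $n\to\infty$, then $A\to\infty$, then $x\to0$.
\end{proof}

Taking $X_{n,i}\in\{0,\infty\}$ nonrandom shows that the anchor avoids any prescribed set of $o(N)$ cells with probability tending to one uniformly.

For $0<\tau\le T$, let $\Omega(\tau)$ be the sum of the oscillations of $Y$ on the two closed intervals of length $\tau$ adjacent to the anchor cell, each intersected with $[0,T]$. For a fixed cell, the corresponding quantity for $Z$ depends only on increments outside that cell, and its mean is $O(\tau^{1/\al})$ by \eqref{tail}. Lemma \ref{lem:anchor} and \eqref{drift} give, for nonrandom $\tau=\tau_n$,
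\begin{equation}\label{osc}
\Omega(\tau)=O_{u,p}(\tau^{1/\al}+\tau^{1-1/p}).
\end{equation}

We record two consequences of the fact that the median is monotone and commutes with adding a constant. First, let $e_i=\med\{z_{3i-2},z_{3i-1},z_{3i}\}$. The $e_i$ are i.i.d. Since $P[|e_i|>x]\le3P[|Z_1|>x]^2$, we have $E[e_i^2]\lesssim1$. By \eqref{ar}, $V_i(\lam)$ depends only on the increments of $Z$ in the $i$th cell, and
\begin{equation}\label{Vtrue}
\min_{3i-2\le j\le3i}m(t_j)\le V_i(\lam)-\kappa e_i\le\max_{3i-2\le j\le3i}m(t_j).
\end{equation}
Second, let $\ell':=(e^{-\lam h}-e^{-\ell h})/h$, so that $|\ell'|\asymp|\ell-\lam|$ for $\ell\in\Lambda$. Replacing $\lam$ by $\ell$ on the left of \eqref{ar} adds $\ell'Y_{t_{j-1}}$. Hence, for every cell $i\ne i^*$ contained in one of the two intervals defining $\Omega(\tau)$,
\begin{equation}\label{Vshift}
\big|V_i(\ell)-V_i(\lam)-\ell'\big(Y_{t_{3i^*-3}}+\zeta1_{\{i>i^*\}}\big)\big|\le|\ell'|\,\Omega(\tau).
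\end{equation}

\subsection{Upper bound in cases (A) and (B)}\label{sec:tree}

Here and in Section \ref{sec:diff}, $r$ is nonrandom and satisfies $C_*^{-1}\le r/r_n\le C_*$ for a fixed $C_*$. All bounds are uniform in such $r$. We have $bh\asymp w$ and $K\asymp\log n$. In case (A) we also have $w\asymp w_n$, because $\om$ is nondecreasing. Put
\[
\mathcal I:=\sum_{k=2}^Ka_k^{-2},\qquad\pi_k:=a_k^{-2}/\mathcal I.
\]
In both cases, using Lemma \ref{lem:sum} for (A),
\begin{equation}\label{weights}
\mathcal I\asymp\psi_n^{-2},\qquad\tfrac12\le a_{k+1}/a_k\le16.
\end{equation}
A node of height $K$ has at most $4^{-K}N$ cells. Consequently it has length at most $\tau:=4^{-K}T$, and only $o(N)$ cells belong to no node.

In the next two steps we replace the anchor by $\iota$, conditioned to lie in a node. We keep the notation $Q_k$, $\xi_k$ and $G_n$, and abbreviate $D_k=D_k(\lam)$. Let $\mcg_k=\sig(Z,Q_k)$, so that $\mcg_K\subset\dots\subset\mcg_0$. The variable $D_k$ is $\mcg_k$-measurable. The variable $\xi_k$ is $\mcg_{k-1}$-measurable, and it is uniform on $\{1,2,3,4\}$ given $\mcg_k$.

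\subsubsection{Size of the contrasts}

We claim that
\begin{equation}\label{size}
\sum_{k=2}^Ka_k^{-3}E|D_k|\lesssim\mathcal I.
\end{equation}

Consider case (A), and fix $g\in\{1,2,4,\dots,K/2\}$. For a node $Q$ of height at least $g$, let $\Psi(Q)$ be the largest average of $V_i(\lam)$ over a node of height $g$ in $Q$. For $g<k\le2g$, the value $\Psi(Q_k)$ is the maximum of $\Psi$ over the four children of $Q_k$. One of the children $1$ and $3$ falls short of it by at least $|D_k|$. Therefore
\[
E[\Psi(Q_k)-\Psi(Q_{k-1})\mid\mcg_k]\ge|D_k|/4,
\]
and summing over $k$ gives
\begin{equation}\label{tele}
\sum_{g<k\le2g}E|D_k|\le4E[\Psi(Q_{2g})-\Psi(Q_g)].
\end{equation}
The difference on the right is at most the range of the $4^g$ averages of height $g$ inside $Q_{2g}$. We bound this range by \eqref{Vtrue}. The node $Q_{2g}$ has length $3\cdot16^gbh$, so the values $m(t_j)$ in it differ by $O(\om(16^gw))$. Each of the $4^g$ averages of $e_i-Ee_i$ has variance $O(1/(4^gb))$. Bounding the largest square by the sum of squares, we see that their maximal modulus has mean $O(b^{-1/2})$. By \eqref{kappa}, $\kappa b^{-1/2}\asymp\om(w)$. Hence the right side of \eqref{tele} is $O(\om(16^gw))$.

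Since $a_k\ge\om(16^gw)/(2g)$ for $g<k\le2g$, we obtain
\[
\sum_{g<k\le2g}a_k^{-3}E|D_k|\lesssim\frac{g^3}{\om(16^gw)^2}\le\sum_{g<k\le2g}\frac{k^2}{\om(4^kw)^2}.
\]
Summing over $g$ and applying Lemma \ref{lem:sum} and \eqref{weights} proves \eqref{size}.

In case (B), let $X_k$ be the average of $V_i(\lam)-\kappa Ee_1$ over $Q_k$. Then $X_k=E[X_0\mid\mcg_k]$. By \eqref{Vtrue}, Jensen's inequality, $p\le2$ and \eqref{kappa},
\[
(E|X_0|^p)^{1/p}\lesssim\Big(\frac1n\sum_{j=1}^n|m(t_j)|^p\Big)^{1/p}+\kappa b^{-1/2}\lesssim1.
\]
The triangle inequality, applied to children $1$ and $3$, gives $E[|X_{k-1}-X_k|\mid\mcg_k]\ge|D_k|/4$. Burkholder's inequality \cite{Bur} states that, for $1<p<\infty$, the $L^p$-norm of the square function of a finite martingale is at most $C_p$ times that of its terminal value. Together with the Cauchy--Schwarz inequality, it yields
\[
\sum_{k=2}^KE|D_k|\le4\sqrt K\,E\Big[\Big(\sum_{k=1}^K(X_{k-1}-X_k)^2\Big)^{1/2}\Big]\lesssim\sqrt K.
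\]
As $a_k^{-3}=K^{3/2}$ and $\mathcal I=K(K-1)$, this is \eqref{size}.

\subsubsection{Value and slope at the true parameter}

Let $x_k=|D_k|/a_k$, and define
\[
S:=\sum_{k=2}^K\pi_k1_{\{\xi_k=2\}}(1+x_k)^{-1/2}.
\]
We show that
\begin{equation}\label{valueslope}
G_n(\lam)=O_{u,p}(\sqrt{\mathcal I}),\qquad1/S=O_{u,p}(1).
\end{equation}
At $\ell=\lam$, the $k$th term of \eqref{Gtree} is $\mcg_{k-1}$-measurable and has mean zero given $\mcg_k$. The terms are thus orthogonal. Since $\chi(x)^2\le|x|$, \eqref{size} gives $E[G_n(\lam)^2]\lesssim\mathcal I$.

Next let $\bar S=\sum_k\pi_k1_{\{\xi_k=2\}}$. H\"older's inequality gives
\[
\bar S\le S^{2/3}\Big(\sum_k\pi_k(1+x_k)\Big)^{1/3},
\]
and the last sum has bounded mean by \eqref{size}. So it suffices to show that $1/\bar S=O_{u,p}(1)$. Fix an integer $R$, and split $\{2,\dots,K\}$ into runs of between $R$ and $2R$ consecutive integers. The $\xi_k$ are i.i.d., so a run contains no $k$ with $\xi_k=2$ with probability at most $(3/4)^R$. By Markov's inequality, such runs have total $\pi$-weight at most $1/2$, except with probability at most $2(3/4)^R$. By \eqref{weights}, the weights within a run differ by a factor of at most $256^{2R}$. Thus $\bar S\ge(4R\cdot256^{2R})^{-1}$ outside the exceptional event, which proves \eqref{valueslope}.

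If $\xi_k\in\{2,4\}$, the two children entering $D_k$ do not contain the cell $\iota$. For each fixed value $i$ of $\iota$, both $G_n(\lam)$ and $S$ are therefore determined by the increments of $Z$ outside the $i$th cell. We apply Lemma \ref{lem:anchor} to $|G_n(\lam)|/\sqrt{\mathcal I}+1/S$, given the value $\infty$ on the cells that belong to no node. This shows that \eqref{valueslope} also holds for the true anchor $i^*$, which we use from now on.

\subsubsection{Separation of other parameter values}

Let $\vartheta:=2\Omega(\tau)/|\zeta|$. Since $\tau=4^{-K}T$ and $K\asymp\log n$, Lemma \ref{lem:anchor} and \eqref{osc} give $\vartheta=O_{u,p}(n^{-c})$ for some $c>0$. We may therefore work on the event $\{\vartheta\le1/2\}$.

For $\ell\in\Lambda$, put $\del=\ell'\zeta$ and $A=A(\ell)=|\del|\sqrt{\mathcal I}$. The summaries $\Phi_k$ are monotone in the $V_i$ and commute with adding a constant. So \eqref{Vshift} gives
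\begin{equation}\label{Dshift}
\big|D_k(\ell)-D_k(\lam)-\del1_{\{\xi_k=2\}}\big|\le\vartheta|\del|\qquad\text{if }\xi_k\in\{2,4\}.
\end{equation}

Suppose that $A\ge1$. If $\xi_k=2$, then $D_k(\ell)-D_k(\lam)$ has the sign of $\del$ and modulus between $|\del|/2$ and $2|\del|$. Also $|\del|/a_k\le A$. Between $D_k(\lam)/a_k$ and $D_k(\ell)/a_k$ we thus have
\[
\chi'\ge\frac1{2\sqrt{1+x_k+2A}}\ge\frac1{2\sqrt{3A(1+x_k)}}.
\]
The heights with $\xi_k=2$ all contribute to $G_n(\ell)-G_n(\lam)$ with the same sign, and their total contribution has modulus at least
\[
\frac{|\del|\,\mathcal I\,S}{4\sqrt{3A}}\ge\frac S7\sqrt{A\mathcal I}.
\]
For the heights with $\xi_k=4$, we use $|\chi(x)-\chi(x')|\le2\chi(|x-x'|/2)\le\sqrt{2|x-x'|}$. By \eqref{Dshift} and H\"older's inequality, their total contribution has modulus at most
\[
\sqrt{2\vartheta|\del|}\sum_ka_k^{-3/2}\le\sqrt{2\vartheta|\del|}\,\mathcal I^{3/4}K^{1/4}=\sqrt{2\vartheta}\,K^{1/4}\sqrt{A\mathcal I}.
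\]
Consequently, simultaneously for all $\ell\in\Lambda$ with $A(\ell)\ge1$,
\[
|G_n(\ell)-G_n(\lam)|\ge\Big(\frac S7-\sqrt{2\vartheta}\,K^{1/4}\Big)\sqrt{A(\ell)\,\mathcal I}.
\]
At $\ell=\les(r)$, the left side is at most $2|G_n(\lam)|$. The term $\sqrt\vartheta K^{1/4}$ tends to zero in probability uniformly, so \eqref{valueslope} implies $A(\les(r))=O_{u,p}(1)$. With $1/\zeta=O_{u,p}(1)$ and \eqref{weights}, we conclude that
\begin{equation}\label{fixedr}
\les(r)-\lam=O_{u,p}(\psi_n).
\end{equation}

\subsection{Upper bound in case (C)}\label{sec:diff}

Now $bh\asymp r_n^{-2/(2s+1)}\to0$, so \eqref{Gdiff} is defined unless the anchor lies in a set of $o(N)$ cells. The indices in \eqref{Gdiff} are distinct. They exceed $i^*$ when $k=0$ and are smaller than $i^*$ when $k\ge1$.

First replace $i^*$ by a fixed admissible index. The function $m$ has bounded H\"older norm of order $s>1$ on $[h,T]$, so \eqref{Vtrue} gives $V_i(\lam)=m(t_{3i})+\kappa e_i+O(h)$. A difference of $m$ of order $q+1$ and step $3(b+1)h$ is $O((bh)^s)$. The coefficients in \eqref{Gdiff} sum to zero, so the mean of $e_i$ cancels. By \eqref{kappa},
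\[
E|G_n(\lam)|\lesssim(bh)^s+h+\kappa b^{-1/2}\lesssim\psi_n.
\]
Lemma \ref{lem:anchor} now shows that $G_n(\lam)=O_{u,p}(\psi_n)$ at the true anchor.

Take $\tau=3(q+1)(b+1)h$. By \eqref{Vshift},
\[
|G_n(\ell)-G_n(\lam)|\ge|\ell'|\big(|\zeta|-2^{q+1}\Omega(\tau)\big),\qquad\ell\in\Lambda.
\]
At $\ell=\les(r)$, the left side is again at most $2|G_n(\lam)|$. Hence \eqref{osc} and $1/\zeta=O_{u,p}(1)$ give \eqref{fixedr} in this case too.

\subsection{Data-driven choice of the working rate}\label{sec:plug}

The integral of the absolute drift over $[0,T]$ is $O_{u,p}(1)$. Therefore
\[
\sum_{j=1}^n|Y_{t_j}-Y_{t_{j-1}}|=\sig\sum_{j=1}^n|Z_{t_j}-Z_{t_{j-1}}|+O_{u,p}(1).
\]
By \eqref{tail}, $|Z_1|$ is uniformly integrable over $\Theta$ and $E|Z_1|\asymp1$. Since $nh^{1/\al}\to\infty$, the law of large numbers shows that the sum on the left is of exact order $nh^{1/\al}=T\sqrt n/r_n$ with probability tending to one uniformly. Hence there is a constant $C_*$ such that $C_*^{-1}\le\hat r_n/r_n\le C_*$ with probability tending to one uniformly.

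On this event, $\hat r_n$ is one of at most $2\log_2C_*+1$ nonrandom values, and \eqref{fixedr} holds uniformly for each of them. A union bound gives $\les-\lam=O_{u,p}(\psi_n)$, which is part (2) of Theorem \ref{thm}.\qed

\end{document}
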